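# THE OPTIMAL PROBABILITY OF CONSTRUCTING BEST BREGMAN APPROXIMATIONS IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider randomized methods that seek the Bregman projection onto a countable intersection of closed convex sets in a reflexive Banach space by projecting onto one set at a time. For every Legendre function $f$, the best probability of strong convergence that can be guaranteed is exactly $1/\kappa(f)$, where the index $\kappa(f)\in\{1,2,\dots,\infty\}$ measures the iterated failure of total convexity. For squared norms, two sets give the same value. Every value occurs under a renorming of any infinite-dimensional reflexive space, and under one such renorming each method fails almost surely on some pair of sets.

## 1. Problem statement

Throughout, $\mathcal X$ is a reflexive real Banach space, $f\colon\mathcal X\to\left]-\infty,+\infty\right]$ is a lower semicontinuous convex function that is Legendre in the sense of [1], and $U=\operatorname{int}\operatorname{dom}f\ne\varnothing$. For $x\in\mathcal X$ and $y\in U$, put
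$$D(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle .$$
An *instance* consists of a point $x_0\in U$ and a finite or infinite sequence $(S_i)_{i\in I}$ of closed convex sets whose intersection $S$ meets $U$. Its *solution* is the best Bregman approximation
$$\overline x=P_Sx_0=\operatorname*{argmin}_{x\in S}D(x,x_0).\tag{1.1}$$

Bauschke and Combettes [3] solve (1.1) by a method of Haugazeau type that activates one set per iteration. Their abstract theorem [3, Thm. 3.6] yields $D(x_n,\overline x)\to0$. They obtain strong convergence under a further hypothesis of uniform convexity type [3, Condition 4.3(ii)], which is retained in [5]. The two modes of convergence do differ: Vanderwerff's example [3, Example 2.5] is a Legendre squared norm that is not totally convex. We ask how much strong convergence can be secured for such functions by *any* method, with unlimited memory, unlimited computation, and randomization.

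The closest earlier results concern either the stability of projections or particular classes of algorithms. The role of the Kadec–Klee property and of total convexity in the stability of projections is studied in [16] and [13]. Pang [11] gives lower bounds on the speed of Haugazeau's method, and Madariaga [9] analyzes a stochastic version of it in Hilbert spaces. Finite-horizon hardness of simple bilevel problems for zero-respecting methods is proved in [17]. These results do not determine the probability with which strong convergence can be achieved.

Let $\pi(f)$ be the supremum, over all randomized methods (Definition 2.4), of the infimum over all instances of $\mathsf P(x_n\to\overline x)$. We define a geometric index $\kappa(f)$, equal to $1$ precisely when $f$ is totally convex on $U$, and prove that
$$\pi(f)=\frac1{\kappa(f)}\in\Big\{1,\frac12,\frac13,\dots\Big\}\cup\{0\}.\tag{1.2}$$
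The hard instances consist of countably many half-spaces. If $f$ is real-valued and positively homogeneous of degree $p>1$, a fixed hyperplane and one bounded convex set suffice. We do not determine the two-set value for other functions. The hard instance depends on the method, but not on the outcome of its random choices. The methods attaining (1.2) are conceptual, and no claim is made about their cost.

We also show that every infinite-dimensional reflexive space carries smooth, strictly convex equivalent norms for which $f=\|\cdot\|^2/2$ realizes each value in (1.2). For one of these norms, every method converges strongly to the solution with probability zero on some two-set instance. In a Hilbert space, these functions can be taken to have Lipschitz gradients. By contrast, $D(x_n,\overline x)\to0$ can always be achieved deterministically.

Several ideas are borrowed. The index is modeled on Szlenk's derivation [15]. The adversary combines resisting oracles [10] with diagonalization in the style of Gold [8]. The thresholds $1/k$, and their link with teams of deterministic procedures, have a precedent in Pitt's work on inductive inference [12]. The product construction of Section 5.2 follows the pattern of Pawlikowski's function (see [14]).

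Section 2 introduces the index and the model, and Section 3 constructs the adversary. Formula (1.2) is proved in Section 4. The examples are in Section 5.

We write $\mathbb N=\{1,2,\dots\}$, use $\to$ for strong and $\rightharpoonup$ for weak convergence, and denote by $d_C$ the distance to a set $C$. Increasing and decreasing sequences may have repeated terms.

## 2. Preliminaries

### 2.1. Bregman distances.

For $y,z\in U$, set
$$H(y,z)=\{x\in\mathcal X\mid\langle x-z,\nabla f(y)-\nabla f(z)\rangle\le0\}$$
and
$$\Delta(y,z)=D(y,z)+D(z,y)=\langle y-z,\nabla f(y)-\nabla f(z)\rangle .$$
Expanding the definitions gives
$$x\in H(y,z)\quad\Rightarrow\quad D(x,z)+D(z,y)\le D(x,y).\tag{2.1}$$

**Proposition 2.1** ([1], [3, Section 2]).

(i) *The conjugate $f^*$ is Legendre, and $\nabla f\colon U\to\operatorname{int}\operatorname{dom}f^*$ is a bijection with inverse $\nabla f^*$.*

(ii) *$D(\cdot,y)$ is coercive for every $y\in U$.*

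(iii) *If a closed convex set $C$ meets $U$ and $y\in U$, then $D(\cdot,y)$ has a unique minimizer $P_Cy$ over $C$. It is characterized by $P_Cy\in C\cap U$ and $C\subset H(y,P_Cy)$.*

(iv) *For $x\in U$, $D(x_n,x)\to0$ if and only if $x_n\rightharpoonup x$ and $f(x_n)\to f(x)$.*

(v) *Half the square of an equivalent norm is Legendre if and only if that norm is Gâteaux smooth and strictly convex.*

Applying (iv) to $f^*$, we also obtain, for points of $U$,
$$D(x,x_n)\to0\quad\Rightarrow\quad\nabla f(x_n)\rightharpoonup\nabla f(x).\tag{2.2}$$

### 2.2. The index.

**Definition 2.2.** Set $U_0=U$. Let $U_{j+1}$ be the set of points $x\in U$ for which there is a sequence $(x_n)$ in $U_j$ such that
$$\Delta(x_n,x)\to0\quad\text{and}\quad\inf_n\|x_n-x\|>0 .$$
The index $\kappa(f)$ is the least $j$ such that $U_j=\varnothing$, and $\kappa(f)=\infty$ if there is none.

By induction, $U_0\supset U_1\supset U_2\supset\cdots$. Recall that $f$ is *totally convex* at $x\in U$ if $\inf\{D(y,x)\mid\|y-x\|=t\}>0$ for every $t>0$.

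**Proposition 2.3.** *$U_1$ is the set of points of $U$ at which $f$ is not totally convex.*

*Proof.* Put $h=D(\cdot,x)$, a nonnegative convex function vanishing at $x$. If $x\in U_1$, move the points of Definition 2.2 radially towards $x$ onto a common sphere. This does not increase $h$, so total convexity fails. Conversely, suppose that $\|y_n-x\|=t>0$ and $h(y_n)\to0$. The midpoints $x_n=(x+y_n)/2$ lie in $U$, and
$$\Delta(x_n,x)=\langle y_n-x_n,\nabla h(x_n)\rangle\le h(y_n)\to0.\qquad\square$$

### 2.3. Methods.

**Definition 2.4.** A *deterministic method* is given $f$, $x_0$, and $I$. At step $n\in\mathbb N$ it selects a *query*, which consists of an index $i_n\in I$, a Legendre function $g_n$ with $U\subset\operatorname{int}\operatorname{dom}g_n$, and a point $y_n\in\operatorname{int}\operatorname{dom}g_n$. The *answer* $a_n$ is the exact Bregman projection of $y_n$ onto $S_{i_n}$ relative to $g_n$. The method then outputs a point $x_n\in\mathcal X$. Queries and outputs are arbitrary functions of the given data and of the answers received so far.

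A *method* is a family of deterministic methods indexed by a probability space such that, on each instance, $i_n$, $a_n$, and $x_n$ are Borel measurable. Its *success probability* on an instance is $\mathsf P(x_n\to\overline x)$.

For example, [3, Algorithm 5.1] is a deterministic method with $g_n=f$. In a Hilbert space, the choice $g_n=\|\cdot\|^2/2$ also gives access to metric projections.

## 3. Resisting oracles

The adversary will move a provisional solution upward through an ordered family of points. Let $L$ be a partially ordered set in which every increasing sequence $(v_n)$ has a supremum $u$; we then write $v_n\uparrow u$.

**Definition 3.1.** A bounded family $(z_v)_{v\in L}$ in $U\smallsetminus\{x_0\}$ is a *ladder over* $x_0\in U$ if

(i) $v\le u$ implies $z_u\in H(x_0,z_v)$;

(ii) $v_n\uparrow u$ implies $D(z_{v_n},x_0)\to D(z_u,x_0)$.

The ladder is *flat* if $(\lambda z_v)_{v\in L}$ is a ladder over $x_0$ for every $\lambda\in[1/2,1]$ and there are $\ell,\ell'\in\mathcal X^*\smallsetminus\{0\}$ such that $\langle z_v,\ell\rangle=0$ and $\langle z_v,\ell'\rangle=1$ for all $v$.

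**Lemma 3.2.** *Suppose that $L$ has a greatest element and is not a singleton. Let $x_0$ and $(z_v)_{v\in L}$ lie in $U$, and assume that*
$$0<\langle z_u-z_v,\nabla f(z_w)-\nabla f(x_0)\rangle\le2\tau(v,u)\qquad(v<u,\ w\in L),\tag{3.1}$$
*where $\tau(v_n,u)\to0$ whenever $v_n\uparrow u$ and $v_n\ne u$ for all $n$. Then $(z_v)$ is a ladder over $x_0$.*

*Proof.* The strict inequality gives $z_w\ne x_0$. Taking $w=v$ gives property (i). By (2.1), convexity, and the choice $w=u$,
$$0\le D(z_u,x_0)-D(z_v,x_0)\le2\tau(v,u),$$
which gives (ii). Boundedness follows from Proposition 2.1(ii) when $u$ is the greatest element. $\square$

A *rule* consists of a nonempty set $L_0\subset L$ and a map $R$ that assigns to each $v\in L_0$ and each Borel probability measure $\mu$ on $\mathcal X$ an element $R(v,\mu)\ge v$ of $L_0$.

**Proposition 3.3.** *Fix a ladder over $x_0$, a rule, and a method. There exist an instance made of $x_0$ and a sequence of closed half-spaces, and sequences $(v_n)$ and $(\mu_n)$ with $v_{n+1}=R(v_n,\mu_n)$, such that, for $u=\sup_nv_n$,*
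$$\mathsf P(x_n\to\overline x)\le\varliminf\mu_n(O)\quad\text{for every open set }O\ni z_u.\tag{3.2}$$

*Proof.* We construct integers $1=N_1<N_2<\cdots$ and set $S_i=H(x_0,z_{v_n})$ for $N_n\le i<N_{n+1}$. Start with any $v_1\in L_0$.

Suppose that $v_1,\dots,v_n$ and $N_1,\dots,N_n$ are known. Complete the sets already defined by $S_i=H(x_0,z_{v_n})$ for all $i\ge N_n$. This is an instance, since all its sets contain $z_{v_n}$. Run the method on this provisional instance, let $\mu_n$ be the law of $x_n$, and choose $N_{n+1}>N_n$ such that
$$\mathsf P\big(\max\{i_1,\dots,i_n\}<N_{n+1}\big)\ge1-1/n .$$
Then put $v_{n+1}=R(v_n,\mu_n)$.

The final intersection $S$ contains $z_u$. By (2.1), every $x\in S$ satisfies $D(x,x_0)\ge D(z_{v_n},x_0)\to D(z_u,x_0)$. Hence $\overline x=z_u$. On the event displayed above, the first $n$ steps on the final and provisional instances coincide. Thus $\mathsf P(x_n\in O)\le\mu_n(O)+1/n$ on the final instance, and Fatou's lemma gives (3.2). $\square$

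With two sets there is a further difficulty. An exact projection can certify that a point is feasible, and the adversary can then no longer remove that point. The scaling parameter of a flat ladder makes such certificates improbable.

**Proposition 3.4.** *If the ladder is flat, the conclusion of Proposition 3.3 also holds with an instance made of $x_0$, the hyperplane $S_1=\ker\ell$, and one bounded closed convex set $S_2$.*

*Proof.* Put $V=\ker\ell$, $V^+=\{x\mid\langle x,\ell\rangle\ge0\}$, and $K_v=\overline{\operatorname{conv}}\{z_u\mid u\ge v\}$. For a nondegenerate compact interval $J\subset[1/2,1]$, the set
$$JK_v=\{\lambda x\mid\lambda\in J,\ x\in K_v\}$$
is a bounded closed convex subset of $V$, on which $\ell'$ takes its values in $J$.

A *list* is a finite or infinite sequence $G=(G_j)$ of sets of this form, in which the intervals decrease and the elements of $L$ increase. To *pad* a finite list is to append copies of its last term. For an infinite list, set
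$$S(G)=\big\{x\in\mathcal X\mid(\forall j\in\mathbb N)\ \ d_{G_j}(x)^2\le j\langle x,\ell\rangle\big\}.$$
For a finite list, define $S(G)$ by padding forever. Then $S(G)$ is a bounded closed convex subset of $V^+$, and $S(G)\cap V=\bigcap_jG_j$. This intersection contains a point $\lambda z_u\in U$, so $x_0$, $V$, and $S(G)$ form an instance. If $G'$ extends $G$, then $S(G')\subset S(G)$.

We record three facts about a finite list $G$, an extension $G'$, and the projections of a fixed point $y$ relative to a fixed admissible function $g$.

(a) If the projection onto $S(G)$ belongs to $S(G')$, it is also the projection onto $S(G')$. This follows from the inclusion above.

(b) Let $a\in S(G)\smallsetminus V$, and pad $G$ to a length of at least $\sup_{x\in G_1}\|a-x\|^2/\langle a,\ell\rangle$. Then $a\in S(G')$ for every extension $G'$ of the padded list. Indeed, the constraints up to that length are unchanged, and the later ones hold because $\varnothing\ne G'_j\subset G_1$.

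(c) If the projection $a$ onto $S(G')$ belongs to $V$, it is also the projection onto $S(G)$. Indeed, $a$ then lies in every $G_j'$. Hence, if $\langle e,\ell\rangle>0$, we have $a+te\in S(G')$ for small $t>0$. Proposition 2.1(iii) gives $\langle e,\nabla g(y)-\nabla g(a)\rangle\le0$, and this extends by continuity to every $e\in V^+$. So $a$ is the projection onto $V^+$, while $a\in S(G)\subset V^+$.

*Claim.* Given a finite list ending in $JK_v$, an integer $n\ge0$, and $\varepsilon>0$, there are a finite extension $\widetilde G$ ending in some $\widetilde JK_v$ and an event of probability at least $1-\varepsilon$ on which the first $n$ answers are the same for all extensions of $\widetilde G$.

The case $n=0$ is trivial. Suppose that a list $G$ and an event $\Omega_0$ of probability at least $1-\varepsilon/3$ have been found for $n-1$. On $\Omega_0$, the $n$th query is the same for all extensions of $G$. Let $a$ be the $n$th answer for $G$. The last interval of $G$ contains arbitrarily many disjoint nondegenerate compact intervals, so it contains one, $J'$, such that
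$$\mathsf P\big(\langle a,\ell'\rangle\in J'\big)\le\varepsilon/3 .$$
Append $J'K_v$ to obtain $G'$, and let $a'$ be the $n$th answer for $G'$.

On $\Omega_0\cap\{i_n=1\}$, the answer does not depend on the extension. On $\Omega_0\cap\{i_n=2\}\cap\{a'\in V\}$, fact (c) gives $a=a'\in J'K_v$, so this event has probability at most $\varepsilon/3$. On the rest of $\Omega_0$, the length required in (b) for $a'$ is a finite random variable. Pad $G'$ to a length that suffices outside an event of probability $\varepsilon/3$. Facts (b) and (a) now prove the claim.

Start with $v_1\in L_0$ and the one-term list $[1/2,1]K_{v_1}$. At stage $n$, apply the claim with $\varepsilon=1/n$ to the current list, which ends in a set $JK_{v_n}$. Let $\lambda_n$ be a point of the last interval of the resulting list, and let $\mu_n$ be the law of $x_n/\lambda_n$ for that list. Put $v_{n+1}=R(v_n,\mu_n)$ and append $J_nK_{v_{n+1}}$, where $J_n$ is a subinterval of the last interval, of length at most $1/n$.

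This produces an infinite list $G$ whose intervals shrink to a point $\lambda$, and $\lambda_n\to\lambda$. For $S_2=S(G)$ we have
$$\lambda z_u\in S=\bigcap_n\lambda K_{v_n}\subset\bigcap_nH(x_0,\lambda z_{v_n}).$$
As in the preceding proof, $\overline x=\lambda z_u$ and $\mathsf P(x_n/\lambda_n\in O)\le\mu_n(O)+1/n$. Since $x_n\to\overline x$ implies $x_n/\lambda_n\to z_u$, Fatou's lemma gives (3.2). $\square$

## 4. Main result

We begin with the methods that attain (1.2). They accumulate half-spaces, as does the scheme in [2]. The $j$th method bets that the solution lies in $U_j\smallsetminus U_{j+1}$. Write $\Phi=D(\cdot,x_0)$.

**Algorithm 4.1.** *Fix an integer $j\ge0$. List, with repetitions allowed, all pairs consisting of an index in $I$ and a finitely supported rational probability vector on $\mathbb N$. Arrange that the $n$th pair $(i_n,\theta_n)$ has $\theta_n$ supported in $\{1,\dots,n\}$. Starting from $C_1=\mathcal X$, set*
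$$w_n=P_{C_n}x_0,\qquad y_n=\nabla f^*\Big(\sum_{m\le n}\theta_{n,m}\nabla f(w_m)\Big),$$
$$a_n=P_{S_{i_n}}y_n,\qquad C_{n+1}=C_n\cap H(y_n,a_n).$$
*For $y\in U\cap C_n$, put*
$$\gamma_n(y)=\sup_{x\in C_n}\frac{\langle y-x,\nabla\Phi(y)\rangle}{1+\|x\|^2}\in[0,+\infty[ .$$
*Output a point $x_n\in U_j\cap C_n$ that minimizes $\gamma_n$ over this set to within $1/n$. If the set is empty, output $w_n$.*

The algorithm is well defined by Proposition 2.1, since $S\subset C_n$ for every $n$.

**Proposition 4.2.** *If $\overline x\in U_j$, then $\Delta(x_n,\overline x)\to0$. If moreover $\overline x\notin U_{j+1}$, then $x_n\to\overline x$.*

*Proof.* Put $C=\bigcap_nC_n$ and $w=P_Cx_0$. We first show that $w=\overline x$.

The numbers $\Phi(w_n)$ increase and are at most $\Phi(w)$. Hence $(w_n)$ is bounded. Its weak cluster points lie in $C$, so weak lower semicontinuity gives $\Phi(w_n)\to\Phi(w)$. Since $w\in H(x_0,w_n)$, (2.1) yields $D(w,w_n)\to0$. By (2.2), $\nabla f(w_n)\rightharpoonup\nabla f(w)$.

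Fix $i\in I$. By Mazur's theorem, there are indices $n_m$ such that $i_{n_m}=i$ and
$$\varepsilon_m=\|\nabla f(y_{n_m})-\nabla f(w)\|\to0 .$$
As $w\in H(y_{n_m},a_{n_m})$, we have $D(a_{n_m},y_{n_m})\le D(w,y_{n_m})$. Rearranging gives
$$D(a_{n_m},w)\le\langle a_{n_m}-w,\nabla f(y_{n_m})-\nabla f(w)\rangle\le\varepsilon_m\|a_{n_m}-w\| .$$
The coercive convex function $D(\cdot,w)$ grows at least linearly at infinity. Therefore $(a_{n_m})$ is bounded and $D(a_{n_m},w)\to0$. It follows that $a_{n_m}\rightharpoonup w$, so $w\in S_i$. Thus $w\in S\subset C$, whence
$$w=\overline x\quad\text{and}\quad C\subset H(x_0,\overline x).\tag{4.1}$$

Next, the decreasing sequence $\gamma_n(\overline x)$ tends to $0$. Otherwise there would be $\varepsilon>0$ and points $c_n\in C_n$ with $\langle\overline x-c_n,\nabla\Phi(\overline x)\rangle\ge\varepsilon(1+\|c_n\|^2)$. These points would be bounded, and a weak cluster point would contradict (4.1).

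Now suppose that $\overline x\in U_j$. Then $\gamma_n(x_n)\to0$, and
$$\Phi(x_n)-\Phi(\overline x)\le\langle x_n-\overline x,\nabla\Phi(x_n)\rangle\le(1+\|\overline x\|^2)\gamma_n(x_n)\to0 .$$
Hence $(x_n)$ is bounded. Its weak cluster points lie in $C$, so (4.1) gives $\varliminf\langle x_n-\overline x,\nabla\Phi(\overline x)\rangle\ge0$. Subtracting, we obtain $\Delta(x_n,\overline x)\to0$. Since $x_n\in U_j$, failure of strong convergence would force $\overline x\in U_{j+1}$. $\square$

In particular, the choice $j=0$ gives $D(x_n,\overline x)\to0$ on every instance, for every Legendre function.

For the converse we turn a point of $U_k$ into a ladder. Let $T$ be the tree of sequences in $\mathbb N$ of length at most $k$. Write $|s|$ for the length of $s$ and $s^-$ for its parent. The *leaves* are the sequences of length $k$.

Give $T$ the Kleene–Brouwer order: $v\le u$ if $u$ is an initial segment of $v$, or if $v$ has the smaller entry at the first place where they differ. This is a well-order of type $\omega^k+1$, with greatest element $\varnothing$. If $v_n\uparrow u$ and $v_n\ne u$ for all $n$, then $u$ is not a leaf and $v_n$ eventually extends $(u,m_n)$, where $m_n\to\infty$.

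**Lemma 4.3.** *Let $k\ge1$ and suppose that $U_k\ne\varnothing$. There exist $x_0\in U$, a ladder $(z_s)_{s\in T}$ over $x_0$, and open balls $B_s$ centered at $z_s$ such that $B_r\cap B_s=\varnothing$ whenever $r$ is a proper initial segment of $s$. If $f$ is real-valued and positively homogeneous of degree $p>1$, the ladder can be chosen flat.*

*Proof.* Since $U_1\ne\varnothing$, Proposition 2.1(iv) shows that $\mathcal X$ is infinite-dimensional. Fix $z_\varnothing\in U_k$ and a two-dimensional subspace $E_0$ containing it. Fix also a closed ball in $\operatorname{int}\operatorname{dom}f^*$, with center $a^*$ and radius $\varepsilon>0$. In the homogeneous case take $a^*=\nabla f(0)=0$. Put
$$e_\varnothing^*=\nabla f(z_\varnothing)-a^*,\qquad\eta=\frac1{8k(k+1)} .$$
Enumerate $T\smallsetminus\{\varnothing\}$ as $s_1,s_2,\dots$ by increasing sum of entries. Then parents precede their children, and $(r,m)$ precedes $(r,m+1)$.

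We select $z_s\in U_{k-|s|}$ in this order. Whenever $z_r$ has been selected and $|r|<k$, attach to $r$ a number $\delta_r>0$ and a sequence in $U_{k-|r|-1}$ that stays at distance at least $\delta_r$ from $z_r$ and along which $\Delta(\cdot,z_r)\to0$. By Proposition 2.1(iv) and (2.2), this sequence converges weakly to $z_r$, and its gradients converge weakly to $\nabla f(z_r)$.

For $s=s_n$, first choose $\tau_s>0$ such that $\tau_s\le2^{-n}\varepsilon\delta_{s^-}/4$ and, if $n>1$, $\tau_s\le\tau_{s_{n-1}}/3$. Then take $z_s$ so far along the sequence attached to $s^-$ that
$$e_s=z_s-z_{s^-}\quad\text{and}\quad e_s^*=\nabla f(z_s)-\nabla f(z_{s^-})$$
satisfy
$$|\langle e_s,e_\varnothing^*\rangle|,\ |\langle e_s,e_r^*\rangle|,\ |\langle e_r,e_s^*\rangle|\le\eta\tau_s\qquad(r\in\{s_1,\dots,s_n\})\tag{4.2}$$
and
$$\|x\|\le2^{2^{-n}}\|x+te_s\|\qquad(x\in E_{n-1},\ t\in\mathbb R).\tag{4.3}$$
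Here $E_n=E_{n-1}+\mathbb Re_{s_n}$. Condition (4.3) is Mazur's standard selection step for a weakly null sequence bounded away from zero [7, Chapter V].

By (4.3), the natural projections of $\bigcup_mE_m$ onto the spaces $E_n$, $n\ge0$, have norm at most $2$. The Hahn–Banach theorem therefore provides functionals $(b_s^*)$ biorthogonal to $(e_s)$ with $\|b_s^*\|\le4/\delta_{s^-}$. The functional $\varphi=\sum_s\tau_sb_s^*$ has norm at most $\varepsilon$, and we may set
$$x_0=\nabla f^*(a^*+\varphi).$$

Let $v<u$, and let $s$ be the shortest initial segment of $v$ that is not an initial segment of $u$. Then $z_v-z_u$ is a sum of at most $2k$ terms $\pm e_r$. One of them is $+e_s$, and all the others come later in the enumeration. Consequently,
$$\tau_s/2\le\langle z_v-z_u,\varphi\rangle\le3\tau_s/2 .$$
For any $w\in T$, the functional $\nabla f(z_w)-a^*$ is the sum of the at most $k+1$ functionals $e_{r'}^*$ indexed by the initial segments of $w$. By (4.2),
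$$|\langle z_v-z_u,\nabla f(z_w)-a^*\rangle|\le2k(k+1)\eta\tau_s=\tau_s/4 .$$
Therefore
$$\tau_s/4\le\big\langle z_u-z_v,\ t\big(\nabla f(z_w)-a^*\big)-\varphi\big\rangle\le2\tau_s\qquad(0\le t\le1).\tag{4.4}$$
Taking $t=1$ gives (3.1) with $\tau(v,u)=\tau_s$. Since $\tau_{(u,m)}\to0$ as $m\to\infty$, Lemma 3.2 shows that $(z_s)$ is a ladder.

Let the radius of $B_s$ be $\min\{\delta_s,\delta_{s^-}\}/8$, omitting an undefined term. Suppose that $r$ is a proper initial segment of $s$, and let $r'$ be the child of $r$ on the way to $s$. Both $b_{r'}^*$ and $b_s^*$ take the value $1$ at $z_s-z_r$. Hence $\|z_s-z_r\|\ge\max\{\delta_r,\delta_{s^-}\}/4$, and the two balls are disjoint.

In the homogeneous case, $\nabla f(\lambda z_w)=\lambda^{p-1}\nabla f(z_w)$. Thus (4.4) and Lemma 3.2 show that $(\lambda z_s)$ is a ladder over $x_0$ for $\lambda\in[1/2,1]$. Moreover, $D(\cdot,0)=f$ is coercive and homogeneous, so $f\ge c\|\cdot\|^p$ for some $c>0$. Hence $0\notin U_1$ and $z_\varnothing\ne0$. Choose two nonzero functionals on $E_0$ with values $0$ and $1$ at $z_\varnothing$, compose them with the projection onto $E_0$, and extend them to $\mathcal X$. They serve as $\ell$ and $\ell'$. $\square$

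**Theorem 4.4.** *For every Legendre function $f$ on $\mathcal X$, we have $\pi(f)=1/\kappa(f)$. More precisely:*

(i) *If $\kappa(f)<\infty$, there is a method, using only projections relative to $f$, whose success probability is at least $1/\kappa(f)$ on every instance.*

(ii) *For each integer $k$ with $1\le k<\kappa(f)$, there is $x_0\in U$ such that every method has success probability at most $1/(k+1)$ on some instance made of $x_0$ and a sequence of closed half-spaces.*

(iii) *Suppose that $f$ is real-valued and positively homogeneous of degree $p>1$. For each such $k$, there are a point $x_0$ and a closed hyperplane $S_1$ such that every method has success probability at most $1/(k+1)$ on some instance $(x_0,S_1,S_2)$ with $S_2$ bounded.*

*Proof.* (i): Run Algorithm 4.1 with $j$ drawn uniformly from $\{0,\dots,\kappa(f)-1\}$. The corresponding sets $U_j\smallsetminus U_{j+1}$ partition $U$, so Proposition 4.2 applies.

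(ii) and (iii): Take the ladder of Lemma 4.3, and let $L_0$ be the set of leaves. The $k+1$ balls indexed by the initial segments of a leaf $v$ are disjoint. Given $\mu$, we may therefore select the shortest initial segment $r$ of $v$ such that
$$\mu(B_r)\le\frac1{k+1}.$$
If $r=v$, put $R(v,\mu)=v$. Otherwise write $v=(r,m,\dots)$, and let $R(v,\mu)$ be the leaf $(r,m+1,1,\dots,1)$.

Apply Proposition 3.3 for (ii), or Proposition 3.4 for (iii). Let $r_n$ be the segment selected at stage $n$, and put $j=\varliminf|r_n|$. Eventually $|r_n|\ge j$, so the first $j$ entries of $v_n$ stabilize to a node $u$, and $r_n=u$ infinitely often. If $j=k$, then $v_n=u$ eventually. If $j<k$, the $(j+1)$st entry of $v_n$ tends to infinity. In both cases $v_n\uparrow u$, and (3.2) gives
$$\mathsf P(x_n\to\overline x)\le\varliminf\mu_n(B_u)\le\frac1{k+1}.\qquad\square$$

**Corollary 4.5.** *For $k\in\mathbb N$, the following are equivalent.*

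(i) *$\kappa(f)\le k$.*

(ii) *There are $k$ deterministic methods such that, on every instance, at least one converges strongly to the solution.*

(iii) *Some method has success probability at least $1/k$ on every instance.*

(iv) *Some method has success probability greater than $1/(k+1)$ on every instance.*

*Proof.* Proposition 4.2 gives (i)$\Rightarrow$(ii), and a uniform random choice gives (ii)$\Rightarrow$(iii). The implication (iii)$\Rightarrow$(iv) is clear, and Theorem 4.4(ii) gives (iv)$\Rightarrow$(i). $\square$

*Remark 4.6.* Condition 4.3(ii) of [3] implies $\kappa(f)=1$, so the strong convergence theorem of [3] belongs to the first level of this hierarchy. The proof of Theorem 4.4(ii) uses only that each answer depends on the query and on the one set queried. The bound therefore persists even if a query reveals that half-space completely.

## 5. Applications

In this section $\mathcal X$ is infinite-dimensional.

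### 5.1. Norms with prescribed optimal probability.

Vanderwerff's example rests on a dual norm that is Gâteaux but not Fréchet differentiable at some point, supplied by [4]. We use the same principle, but need to know exactly where the gradient is discontinuous. Our building block modifies the classical smooth function $\sum_n\xi_n^{2n}$ on $c_0$. Let $\chi_n$ denote the $n$th unit sequence.

**Lemma 5.1.** *There is an equivalent norm $\nu$ on $\mathbb R\times c_0$ such that $q=\nu^2/2$ is Gâteaux differentiable and:*

(i) *$\nabla q(t,0)=(t,0)$, and $\nabla q$ is norm continuous on $\{(t,\xi)\mid\xi\ne0\}$;*

(ii) *for every $\sigma>0$ and all sufficiently large $n$, $\nabla q(1,\sigma\chi_n)=(\alpha,\beta\chi_n)$ for some $\alpha\in\mathbb R$ and $\beta\ge1/3$.*

*Proof.* On $]-1,1[\,\times c_0$, set
$$\Psi(t,\xi)=\sum_{n\in\mathbb N}\frac{\xi_n^{2n}}{(1-t^2)^{2n-1}} .$$
The series and its derivative converge locally uniformly, so $\Psi$ is of class $C^1$. It is convex because $(s,y)\mapsto y^{2n}/s^{2n-1}$ is convex and decreasing in $s>0$, while $1-t^2$ is concave.

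The set $B=\{\Psi<1\}$ is an open convex neighborhood of $0$, invariant under changes of sign of coordinates. On its closure,
$$|t|\le1\quad\text{and}\quad|\xi_n|\le(1-t^2)^{1-1/(2n)}.\tag{5.1}$$
Its gauge $\nu$ is therefore an equivalent norm, and $\nu(t,0)=|t|$.

At a boundary point of $B$ with $\xi\ne0$, we have $|t|<1$ and $\Psi=1$. The radial derivative of $\Psi$ there is at least $1$, by convexity. The implicit function theorem shows that $\nu$ is of class $C^1$ on $\{\xi\ne0\}$.

A subgradient of $\nu$ at $(1,0)$ has the form $(1,\zeta)$. Testing it on the points $\big(t,\pm(1-t^2)^{1-1/(2n)}\chi_n\big)\in\overline B$ gives
$$|\zeta_n|\le\frac{1-t}{(1-t^2)^{1-1/(2n)}}\to0\quad\text{as }t\uparrow1 .$$
So the subgradient is unique. By homogeneity and symmetry, $q$ is Gâteaux differentiable everywhere and (i) holds.

For (ii), put $\lambda_n=\nu(1,\sigma\chi_n)\ge1$. By (5.1), $\sigma/\lambda_n\le(1-\lambda_n^{-2})^{1-1/(2n)}$. Every cluster point $\lambda$ of the bounded sequence $(\lambda_n)$ thus satisfies $\sigma\le\lambda-\lambda^{-1}\le2(\lambda-1)$. For large $n$, it follows that
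$$q(1,\sigma\chi_n)-q(1,0)\ge\lambda_n-1\ge\sigma/3 .$$
Sign symmetry gives the stated form of the gradient, and convexity gives $\beta\sigma\ge\sigma/3$. $\square$

Identify $\mathcal X$ isomorphically with $\mathbb R^2\times\mathcal Y$. Being reflexive, $\mathcal Y^*$ has an equivalent norm that is both locally uniformly rotund and Fréchet smooth [6, Chapter VII]. Give $\mathcal X^*=\mathbb R^2\times\mathcal Y^*$ the Euclidean product norm, give $\mathcal X$ the dual norm, and let $h=\|\cdot\|^2/2$ on $\mathcal X^*$. If $\mathcal X$ is a Hilbert space, keep its Hilbert norm. Then $\nabla h$ is norm continuous. By Proposition 2.1(iv) and the Kadec–Klee property,
$$\langle\nabla h(y_n)-\nabla h(y),y_n-y\rangle\to0\quad\Rightarrow\quad y_n\to y.\tag{5.2}$$

Take a normalized basic sequence in $\mathcal Y$, and label its terms $e_0$ and $e_{i,n}$, where $i,n\in\mathbb N$. It is weakly null by reflexivity. Let $b_0^*,b_{i,n}^*\in\mathcal Y^*$ be biorthogonal functionals, with norms bounded by some $M$. Define uniformly bounded operators
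$$T_i\colon\mathcal X^*\to\mathbb R\times c_0\colon y\mapsto\big(\langle e_0,y\rangle,(\langle e_{i,n},y\rangle)_{n\in\mathbb N}\big).$$
For $k\in\{0,1,\dots,\infty\}$, put
$$h_k=h+\sum_{i=1}^k2^{-i}\,q\circ T_i\quad\text{and}\quad f_k=h_k^*.\tag{5.3}$$

**Theorem 5.2.** *Each $f_k$ is half the square of an equivalent, Gâteaux smooth, strictly convex norm on $\mathcal X$, and $\kappa(f_k)=k+1$. The optimal guaranteed success probability for $f_k$ is $1/(k+1)$, both for all instances and for two-set instances. If $\mathcal X$ is a Hilbert space, then $\nabla f_k$ is $1$-Lipschitz.*

*Proof.* The function $h_k$ is half the square of an equivalent norm. It is strictly convex and Gâteaux differentiable, since the series of gradients converges uniformly on bounded sets. Proposition 2.1(i) and (v) give the assertion about the norm. In the Hilbert case $h_k$ is $1$-strongly convex, so $\nabla f_k$ is $1$-Lipschitz. By Theorem 4.4, it remains to compute the index.

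Let $x=\nabla h_k(y)$ and $x_n=\nabla h_k(y_n)$. Then
$$\Delta(x_n,x)=\langle x_n-x,y_n-y\rangle\ge\langle\nabla h(y_n)-\nabla h(y),y_n-y\rangle .$$
By (5.2) and the boundedness of $\nabla h_k$ on bounded sets, $\Delta(x_n,x)\to0$ if and only if $y_n\to y$. Put $W_j=\nabla f_k(U_j)$. Thus $y\in W_{j+1}$ if and only if there are $y_n\in W_j$ with
$$y_n\to y\quad\text{and}\quad\inf_n\|\nabla h_k(y_n)-\nabla h_k(y)\|>0.\tag{5.4}$$
Let $Z_i=\{y\mid(\forall n)\ \langle e_{i,n},y\rangle=0\}$.

We show by induction on the finite integer $j\le k$ that $y\in W_j$ whenever $\langle e_0,y\rangle=1$ and $y\in Z_1\cap\dots\cap Z_j$. This is clear for $j=0$. For $j\ge1$, set $y_m=y+b_{j,n_m}^*/m$, where $n_m$ is provided by Lemma 5.1(ii) for $\sigma=1/m$. By the induction hypothesis, $y_m\in W_{j-1}$. The monotonicity of the gradients of the other summands in (5.3) gives
$$\langle\nabla h_k(y_m)-\nabla h_k(y),b_{j,n_m}^*\rangle\ge2^{-j}/3 .$$
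So (5.4) holds and $y\in W_j$. Taking $y=b_0^*$ yields $\kappa(f_k)\ge k+1$.

Now let $k<\infty$. We show by induction that each point of $W_j$ belongs to at least $j$ of the spaces $Z_1,\dots,Z_k$. Let $y\in W_{j+1}$, and take $(y_n)$ as in (5.4). After passing to a subsequence, there is a set $F$ of $j$ indices such that every $y_n$, and hence $y$, lies in $\bigcap_{i\in F}Z_i$. Suppose that $y$ lies in no other $Z_i$ with $i\le k$. Then Lemma 5.1(i) gives $\nabla q(T_iy_n)\to\nabla q(T_iy)$ for every $i\le k$: by the explicit formula if $i\in F$, and by continuity otherwise. This contradicts (5.4). Therefore $W_{k+1}=\varnothing$. $\square$

### 5.2. Almost sure failure.

The equality $\pi(f_\infty)=0$ leaves open whether some method succeeds with positive probability on each instance. We exclude this by running infinitely many adversaries at once.

**Theorem 5.3.** *Let $f=f_\infty$. There are $x_0\in\mathcal X$ and a closed hyperplane $S_1$ with the following property. For every method, there is a bounded closed convex set $S_2$ meeting $S_1$ such that*
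$$\mathsf P\big(x_n\to P_{S_1\cap S_2}x_0\big)=0 .$$

*Proof.* We first construct a flat ladder indexed by $L=(\mathbb N\cup\{\infty\})^{\mathbb N}$, ordered coordinatewise. For $v\in L$, put $[v]=\{(i,v(i))\mid v(i)<\infty\}$. Enumerate $\mathbb N^2$ as $s_1,s_2,\dots$ so that $(i,j)$ precedes $(i,j+1)$. Choose numbers $\tau_s>0$ such that
$$\tau_{s_{n+1}}\le\tau_{s_n}/5\quad\text{and}\quad\sum_{(i,j)}3M2^i\tau_{(i,j)}\le1 .$$
Set $\overline y=(0,1,b_0^*)\in\mathbb R^2\times\mathcal Y^*$ and $\Gamma=\|\overline y\|+2$. Define
$$A(y)=\nabla h(y)+\Big(\sum_{i\in\mathbb N}2^{-i}\,\partial_tq(T_iy)\Big)e_0 .$$
The map $A$ is norm continuous, because $\nabla q$ is bounded on bounded sets and norm-to-weak\* continuous.

For $s=(i,j)$ we shall choose $\sigma_s\in\,]0,1]$ and $m_s\in\mathbb N$, and put $y_s=\sigma_sb_{i,m_s}^*$. Suppose that this has been done before $s=s_n$. Choose $\rho_n\in\,]0,1]$ such that $A$ has oscillation at most $\tau_s/(4\Gamma)$ on each of the closed balls of radius $\rho_n$ centered at the finitely many points
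$$\overline y+\sum_{r\in F}y_r,\qquad F\subset\{s_1,\dots,s_{n-1}\}.$$
Next choose $\sigma_s$ such that
$$M\sigma_s\le2^{-n}\min\{\rho_1,\dots,\rho_n\}\quad\text{and}\quad\sigma_s\sup_m\big|\langle(0,\chi_m),\nabla q(1,\sigma_s\chi_m)\rangle\big|\le\tau_s/4 .$$
Finally, use Lemma 5.1(ii) to choose $m_s$, larger than all earlier choices, such that $\nabla q(1,\sigma_s\chi_{m_s})=(\alpha_s,\beta_s\chi_{m_s})$ with $\beta_s\ge1/3$.

Put $p_s=2^{-i}\beta_se_{i,m_s}$ and $p_s^*=2^i\beta_s^{-1}b_{i,m_s}^*$. These systems are biorthogonal, and $\|p_s^*\|\le3M2^i$. Define
$$\varphi=\sum_s\tau_sp_s^*,\qquad x_0=\nabla h_\infty(\varphi),\qquad y(v)=\overline y+\sum_{s\in[v]}y_s,$$
and
$$z_v=\nabla h_\infty(y(v))=A(y(v))+\sum_{s\in[v]}p_s.\tag{5.5}$$
For $\lambda\in[0,1]$, $w\in L$, and $r\in\mathbb N^2$, our choices give
$$\|\varphi-\lambda y(w)\|\le\Gamma\quad\text{and}\quad\tfrac34\tau_r\le\langle p_r,\varphi-\lambda y(w)\rangle\le\tau_r.\tag{5.6}$$

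Let $v<u$, and let $s=s_n$ be the first pair that belongs to exactly one of $[v]$ and $[u]$. By the choice of the enumeration, $s\in[v]$. Since $\sum_{m\ge n}\|y_{s_m}\|\le\rho_n$, the points $y(v)$ and $y(u)$ lie in a common ball of the family used at step $n$. Hence
$$\|A(y(v))-A(y(u))\|\le\tau_s/(4\Gamma).\tag{5.7}$$
The numbers $\tau_r$ that come after $\tau_s$ have sum at most $\tau_s/4$. Combining (5.5)–(5.7), we get
$$\tau_s/4\le\langle z_u-z_v,\lambda y(w)-\varphi\rangle\le3\tau_s/2 .$$
Here $\lambda y(w)-\varphi=\nabla f(\lambda z_w)-\nabla f(x_0)$. If $v_n\uparrow u$, each fixed pair eventually lies outside the symmetric difference of $[v_n]$ and $[u]$. Lemma 3.2 therefore shows that $(\lambda z_v)$ is a ladder over $x_0$ for every $\lambda\in[1/2,1]$, and (5.7) shows that
$$v_n\uparrow u\quad\Rightarrow\quad A(y(v_n))\to A(y(u)).\tag{5.8}$$
The first two coordinates of each $z_v\in\mathbb R^2\times\mathcal Y$ are $0$ and $1$, so the ladder is flat.

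We now define a rule on $L_0=\mathbb N^{\mathbb N}$. Partition $\mathbb N$ into blocks $I_k$ with $|I_k|=k$. For $0\le l\le k$, let $I_{k,l}$ consist of the first $l$ elements of $I_k$. Let $B_{k,l}(v)$ be the set of points $x$ such that
$$\langle x-A(y(v)),p_{(i,v(i))}^*\rangle\ \begin{cases}<1/2,&\text{for }i\in I_{k,l},\\ >1/2,&\text{for }i\in I_k\smallsetminus I_{k,l}.\end{cases}$$
For fixed $k$ and $v$, these $k+1$ sets are disjoint. To form $R(v,\mu)$, select for every $k$ the least $l$ with $\mu(B_{k,l}(v))\le1/(k+1)$, and increase $v(i)$ by one for each $i\in I_{k,l}$.

Proposition 3.4 provides a set $S_2$, a sequence $v_n\uparrow u$, and measures $\mu_n$. Fix $k$, and let $l$ be the largest value selected infinitely often for the block $I_k$. Then $u(i)=\infty$ for $i\in I_{k,l}$, while $v_n(i)=u(i)$ eventually for the other $i\in I_k$. By (5.5) and (5.8),
$$\langle z_u-A(y(v_n)),p_{(i,v_n(i))}^*\rangle$$
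tends to $0$ in the first case and to $1$ in the second. The functionals involved are uniformly bounded for $i\in I_k$. Hence some fixed open ball $O$ centered at $z_u$ lies in $B_{k,l}(v_n)$ for all large $n$. By (3.2),
$$\mathsf P(x_n\to\overline x)\le\varliminf\mu_n(O)\le\frac1{k+1}.$$
The instance does not depend on $k$, so this probability is zero. $\square$

### 5.3. Hierarchical minimization in Hilbert spaces.

Consider the problem of minimizing a known function $F$ over the minimizers of an unknown function $g$. A randomized *first-order method* evaluates $g$ and $\nabla g$ at one adaptively chosen point per step and outputs a point $x_n$. Query points and outputs are assumed measurable.

**Corollary 5.4.** *On every infinite-dimensional real Hilbert space there is a coercive, strictly convex function $F$ with $1$-Lipschitz gradient that has the following property. For every randomized first-order method, there is a convex function $g$ with $1$-Lipschitz gradient and a nonempty bounded set of minimizers such that, almost surely, $(x_n)$ does not converge strongly to the unique minimizer of $F$ over $\operatorname{Argmin}g$.*

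*Proof.* Take $f$, $x_0$, and $S_1$ from Theorem 5.3, and put $F=D(\cdot,x_0)$. For a bounded closed convex set $S_2$ meeting $S_1$, the function $g=(d_{S_1}^2+d_{S_2}^2)/4$ is convex, has a $1$-Lipschitz gradient, and satisfies $\operatorname{Argmin}g=S_1\cap S_2$. Its value and gradient at a point are determined by the two metric projections of that point. A first-order method therefore induces a method in the sense of Definition 2.4, with its outputs repeated, and Theorem 5.3 applies. $\square$
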